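\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor={black},citecolor={blue},urlcolor={black}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setc}{\mathcal{C}}

\title{A short proof of the guarantees of\\ conformal online model aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal online model aggregation (COMA) merges $K$ prediction sets by a weighted vote, with weights learned from the past sizes of the sets. The main theorem of Gasparin and Ramdas gives a coverage guarantee for the merged set and compares its cumulative size with that of the best model. Almost all of the work behind this theorem lies in an imported regret bound for AdaHedge, whose proof passes through the variance of the losses and a refinement of Bernstein's bound. This paper gives a short, self-contained proof that needs neither. The key step bounds the mixability gap directly in terms of the mix loss, and it follows from the convexity of the hyperbolic sine. The algorithm and the assumptions are unchanged, and the lower-order factor $\frac{16}{3}\ln K+2$ improves to $4\ln K+2$.
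\end{abstract}

\section{Introduction}
\label{sec:intro}
Conformal prediction turns the output of any predictive model into a set with a prescribed marginal coverage. When several models are available, their sets share this guarantee but may differ greatly in size, and it is rarely known in advance which will be the smallest. The COMA method of \citet{coma} lets the models vote on each candidate label, and uses the AdaHedge algorithm of \citet{derooij2014} to move weight toward the models whose sets have been small.

The main result on COMA \citep[Theorem~4.2]{coma} says that the merged set has miscoverage at most $2\alpha$ under a negative correlation assumption, and that its cumulative size is at most twice that of the best model plus an explicit regret term. The parts of the proof that concern voting are applications of Markov's inequality. The difficulty is in the regret term, which is quoted from Theorem~8 of \citet{derooij2014}.

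We prove the whole theorem from first principles. The loss of AdaHedge in each round is the sum of a \emph{mix loss} and a \emph{mixability gap}. The mix losses telescope, so their total is easy to compare with the loss of the best model, and the problem is to bound the gaps. The existing proof does so through two intermediate quantities, the variance and then the mean of the losses. We show that the gap can instead be bounded through the mix loss itself, which is already under control.

\subsection{Related work}
Voting among conformal sets was studied by \citet{cherubin2019} and \citet{solari2022}. The weighted and randomized vote, together with the bound on its size, is due to \citet{majority}, and the extension to data-dependent weights to \citet{coma}. Section~\ref{sec:weighted} reproduces their arguments, with the randomized Markov inequality of \citet{ramdas2023} written out.

The closest work to ours is \citet{derooij2014}, which sharpens the variance-based regret bounds of \citet{cesa2007}. To our knowledge, it contains the simplest existing proof of the regret bound that COMA requires. We keep three of its devices: the telescoping bound on the mix loss, which builds on \citet{kalnishkan2005}, the expansion of the squared cumulative gap, and the closing quadratic inequality. We replace its technical core, namely its Lemmas~4, 5 and~7. Our replacement starts from the chord bound for the exponential, which is classical \citep{hoeffding1963,freund1997}. We have not found the resulting inequality (Lemma~\ref{lemma:gap}) in the literature.

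Lastly, there are later treatments of AdaHedge and its variants. Those of \citet{orabona2018}, \citet{orabona2019} and \citet{aggarwal2026} bound the regret through the norms or ranges of the loss vectors. Such bounds do not imply the COMA theorem: if the ranges are constant and one model is best in every round, they grow like $\sqrt{T}$, whereas the regret term of COMA stays bounded. \citet{balsubramani2026} gives exact decompositions of the regret in terms of the gaps, and relates the gaps to variances under tilted weights.

\subsection{Summary of contributions}
The paper makes two contributions.
\begin{itemize}
    \item In Section~\ref{subsec:gap}, we prove an elementary inequality between the mixability gap and the mix loss (Lemma~\ref{lemma:gap}). It holds for every learning rate and every range of losses.
    \item In Section~\ref{subsec:main}, we use it to prove all three claims of the COMA theorem, with a smaller lower-order term (Theorem~\ref{th:main}). No result from online learning or conformal prediction is assumed. Remark~\ref{rem:compare} lists the steps of the earlier proof that are no longer needed.
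\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:weighted} treats a single vote. Section~\ref{sec:coma} analyzes the weights and proves the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:index}, which the proof does not use, discusses a misprinted index in the original description of the weights.

\section{Problem setup}
\label{sec:setup}
In each round $t=1,2,\dots$, each of $K\ge2$ models (or \emph{experts}) supplies a prediction set $\setc_k^{(t)}\subseteq\mathcal{Y}$ for a response $Y^{(t)}$, where $k\in[K]:=\{1,\dots,K\}$. The aggregator holds a probability vector $w^{(t)}$ on $[K]$, computed from the earlier rounds, and outputs
\begin{equation}\label{eq:cm}
    \setc_M^{(t)} := \left\{y \in \mathcal{Y}: \sum_{k=1}^K w_k^{(t)} \ind\left\{y \in \setc_k^{(t)}\right\} > \frac{1 + U^{(t)}}{2} \right\}.
\end{equation}
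Here $U^{(t)}$ is uniform on $[0,1]$ and independent of the data and of the input sets. We write $W^{(t)}$ for the weights when they are viewed as a random vector.

The loss $\ell(\setc)$ of a set is its Lebesgue measure in regression and its cardinality in classification. The expert losses $\ell_k^{(t)}:=\ell(\setc_k^{(t)})$ are finite, but no bound on them is assumed. They form a vector $\ell^{(t)}$, and we put
\[
\ell_M^{(t)}:=\ell(\setc_M^{(t)}),\qquad h^{(t)}:=w^{(t)}\cdot\ell^{(t)},\qquad
\ell_-^{(t)}:=\min_{k\in[K]}\ell_k^{(t)},\qquad \ell_+^{(t)}:=\max_{k\in[K]}\ell_k^{(t)}.
\]
The quantity $h^{(t)}$ is the \emph{hedge loss}. The sums of these losses over the first $T$ rounds are denoted by $L_k^{(T)}$, $L_M^{(T)}$, $H^{(T)}$, $L_-^{(T)}$ and $L_+^{(T)}$, and empty sums are zero. The best expert has loss $L_*^{(T)}:=\min_k L_k^{(T)}$, which lies between $L_-^{(T)}$ and $L_+^{(T)}$. Finally, let $v^{(t)}:=\ell_+^{(t)}-\ell_-^{(t)}$ be the loss range, and define
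\[
V^{(T)}:=\max_{t\le T}v^{(t)},\qquad
\Gamma^{(T)}:=\frac{(L_+^{(T)}-L_*^{(T)})(L_*^{(T)}-L_-^{(T)})}{L_+^{(T)}-L_-^{(T)}},
\]
with $\Gamma^{(T)}:=0$ if the denominator vanishes.

\section{Coverage and size of the weighted majority}
\label{sec:weighted}
The results of this section do not depend on how the weights are updated. Let $\phi_k^{(t)}:=\ind\{Y^{(t)}\notin\setc_k^{(t)}\}$. The following is Assumption~3.1 of \citet{coma}.

\begin{assumption}\label{ass:1}
$\Ev[\phi_k^{(t)}]\le\alpha$ for every $k\in[K]$, and $\sum_{k=1}^K\operatorname{cov}(\phi_k^{(t)},W_k^{(t)})\le0$.
\end{assumption}

\begin{lemma}\label{lemma:vote}
The set in \eqref{eq:cm} always satisfies $\ell_M^{(t)}\le 2h^{(t)}$. Under Assumption~\ref{ass:1}, it also satisfies $\pr(Y^{(t)}\notin\setc_M^{(t)})\le2\alpha$.
\end{lemma}
\begin{proof}
Since $U^{(t)}\ge0$, we have $\ind\{y\in\setc_M^{(t)}\}\le2\sum_k w_k^{(t)}\ind\{y\in\setc_k^{(t)}\}$ for every $y$. Integrating or summing over $y$ gives the first claim.

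The response is missed exactly when $1-U^{(t)}\le2\,W^{(t)}\cdot\phi^{(t)}$. The left side is uniform on $[0,1]$ and independent of the right side, so
\[
\pr\left(Y^{(t)}\notin\setc_M^{(t)}\right)\le2\,\Ev\left[W^{(t)}\cdot\phi^{(t)}\right]
\le2\sum_{k=1}^K\Ev[W_k^{(t)}]\,\Ev[\phi_k^{(t)}]\le2\alpha .\qedhere
\]
\end{proof}

\begin{remark}
The first inequality in the last display needs no assumption. As $W^{(t)}\cdot\phi^{(t)}\le\max_k\phi_k^{(t)}$, it also gives the miscoverage bound $2\Ev[\max_k\phi_k^{(t)}]$ of \citet[Theorem~3.2]{coma}.
\end{remark}

\section{Analysis of the COMA meta-algorithm}
\label{sec:coma}
By Lemma~\ref{lemma:vote}, it remains to bound the cumulative hedge loss. Everything we prove about it holds for an arbitrary sequence of loss vectors.

\subsection{Weights and mix loss}
COMA uses the AdaHedge weights
\begin{equation}\label{eq:weights}
w_k^{(t)}:=\frac{\exp\{-\eta^{(t)}L_k^{(t-1)}\}}{\sum_{j=1}^K\exp\{-\eta^{(t)}L_j^{(t-1)}\}},\qquad
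\eta^{(t)}:=\frac{\ln K}{\Delta^{(t-1)}},\qquad
\Delta^{(t)}:=\sum_{i=1}^t\delta^{(i)},
\end{equation}
where the mix loss $m^{(t)}$ and the mixability gap $\delta^{(t)}$ are
\begin{equation}\label{eq:mix}
m^{(t)}:=-\frac1{\eta^{(t)}}\ln\sum_{k=1}^K w_k^{(t)}\exp\{-\eta^{(t)}\ell_k^{(t)}\},\qquad \delta^{(t)}:=h^{(t)}-m^{(t)}.
\end{equation}
When $\Delta^{(t-1)}=0$, we set $\eta^{(t)}=\infty$ and take limits in both formulas. Thus $w^{(t)}$ is then uniform on the experts with the smallest cumulative loss, and $m^{(t)}=L_*^{(t)}-L_*^{(t-1)}$.

\begin{remark}\label{rem:index}
The indexing in \eqref{eq:weights} is that of \citet{derooij2014}, whose algorithm and regret bound are the ones invoked by \citet{coma}. The formula for the weights printed in the latter paper has the index of the learning rate lower by one. This must be read as a misprint, because the size bound is false for the lagged rule (Appendix~\ref{sec:index}).
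\end{remark}

Monotonicity of the exponential and Jensen's inequality give
\begin{equation}\label{eq:order}
\ell_-^{(t)}\le m^{(t)}\le h^{(t)}\le\ell_+^{(t)}.
\end{equation}
In particular, $\delta^{(t)}\ge0$ and the learning rates never increase. Let $M^{(T)}:=\sum_{t=1}^T m^{(t)}$, so that $H^{(T)}=M^{(T)}+\Delta^{(T)}$. The next lemma and its proof are from \citet{derooij2014}.

\begin{lemma}\label{lemma:mix}
For every $T$, we have $M^{(T)}\le L_*^{(T)}+\Delta^{(T)}$.
\end{lemma}
\begin{proof}
Let $F^{(t)}(\eta):=-\eta^{-1}\ln\big(K^{-1}\sum_k\exp\{-\eta L_k^{(t)}\}\big)$, with the limiting value $F^{(t)}(\infty)=L_*^{(t)}$. This function is nonincreasing in $\eta$, because $\exp\{-F^{(t)}(\eta)\}$ is the power mean of order $\eta$ of the numbers $\exp\{-L_k^{(t)}\}$. Substituting \eqref{eq:weights} into \eqref{eq:mix}, we get
\[
m^{(t)}=F^{(t)}(\eta^{(t)})-F^{(t-1)}(\eta^{(t)})\le F^{(t)}(\eta^{(t+1)})-F^{(t-1)}(\eta^{(t)}).
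\]
The right side telescopes and $F^{(0)}=0$, so $M^{(T)}\le F^{(T)}(\eta^{(T+1)})$. Keeping only the best expert in the sum that defines $F^{(T)}$ bounds this by $L_*^{(T)}+(\ln K)/\eta^{(T+1)}=L_*^{(T)}+\Delta^{(T)}$.
\end{proof}

\subsection{Bounding the gap through the mix loss}
\label{subsec:gap}
We come to the key step. It concerns a single round, so we omit the superscript $(t)$.

\begin{lemma}\label{lemma:gap}
For any probability vector $w$, any loss vector $\ell$ and any $\eta\in(0,\infty)$,
\begin{equation}\label{eq:gap}
h-m\le\frac{\eta}{2}\,(h-\ell_-)(\ell_+-m).
\end{equation}
\end{lemma}
\begin{proof}
Adding a constant to all the losses changes neither side, so let $\ell_-=0$ and $\ell_+=v$. The case $v=0$ is trivial. Otherwise,
\[
\frac hv\;\stackrel{(i)}{\le}\;\frac{1-e^{-\eta m}}{1-e^{-\eta v}}
\;=\;e^{\eta(v-m)/2}\,\frac{\sinh(\eta m/2)}{\sinh(\eta v/2)}
\;\stackrel{(ii)}{\le}\;e^{\eta(v-m)/2}\,\frac mv .
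\]
For $(i)$, the concavity of $x\mapsto1-e^{-\eta x}$ gives $(\ell_k/v)(1-e^{-\eta v})\le1-e^{-\eta\ell_k}$, and we average over $k$ with weights $w_k$. Step $(ii)$ holds because $0\le m\le v$ and $\sinh$ is convex on $[0,\infty)$ with $\sinh0=0$. Since $e^{-x}\ge1-x$, we conclude that
\[
m\ge h\,e^{-\eta(v-m)/2}\ge h-\frac\eta2\,h(v-m).\qedhere
\]
\end{proof}

\subsection{The main theorem}
\label{subsec:main}
We can now prove Theorem~4.2 of \citet{coma}. The original statement is the one below with $\frac{16}{3}\ln K$ in place of $4\ln K$.

\begin{theorem}\label{th:main}
Consider the sets \eqref{eq:cm} with the weights \eqref{eq:weights}. Under Assumption~\ref{ass:1}, we have $\pr(Y^{(t)}\in\setc_M^{(t)})\ge1-2\alpha$. With or without that assumption, for every $T$ and every realization,
\begin{equation}\label{eq:main}
L_M^{(T)}\le2L_*^{(T)}+4\left(V^{(T)}\,\Gamma^{(T)}\ln K\right)^{1/2}+2V^{(T)}(4\ln K+2).
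\end{equation}
If moreover $\sup_t v^{(t)}\le D$, then $L_M^{(T)}/T\le2L_*^{(T)}/T+o(1)$.
\end{theorem}
\begin{proof}
We omit the superscript $(T)$ and write $c:=\ln K$ and $S:=L_+-L_-$. Lemma~\ref{lemma:vote} gives the coverage claim and $L_M\le2H$. Thus \eqref{eq:main} is immediate if $H\le L_*$, and we may suppose that $H=M+\Delta>L_*$. This forces $S>0$, and by Lemma~\ref{lemma:mix} it gives
\begin{equation}\label{eq:close}
|M-L_*|\le\Delta\qquad\text{and}\qquad L_M\le2L_*+4\Delta .
\end{equation}

To bound $\Delta$, put $a_t:=m^{(t)}-\ell_-^{(t)}$ and $b_t:=\ell_+^{(t)}-m^{(t)}$. By \eqref{eq:order}, these are nonnegative, $a_t+b_t\le V$ and $\delta^{(t)}\le b_t\le V$. Lemma~\ref{lemma:gap} with $\eta=c/\Delta^{(t-1)}$ reads $2\Delta^{(t-1)}\delta^{(t)}\le c\,(a_t+\delta^{(t)})b_t$, and this is trivially true when $\Delta^{(t-1)}=0$. Therefore
\begin{equation}\label{eq:square}
\Delta^2=\sum_{t=1}^T\left(2\Delta^{(t-1)}\delta^{(t)}+(\delta^{(t)})^2\right)\le c\sum_{t=1}^Ta_tb_t+(c+1)V\Delta .
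\end{equation}
Let $p:=(L_*-L_-)/S$ and $q:=(L_+-L_*)/S$, so that $p,q\ge0$, $p+q=1$ and $\Gamma=pqS$. Then
\[
a_tb_t=(a_t+b_t)(q^2a_t+p^2b_t)-(qa_t-pb_t)^2\le V(q^2a_t+p^2b_t).
\]
Since $\sum_ta_t=pS+(M-L_*)$ and $\sum_tb_t=qS-(M-L_*)$, summing and using \eqref{eq:close} gives
\[
\sum_{t=1}^Ta_tb_t\le V\big(\Gamma+(q-p)(M-L_*)\big)\le V(\Gamma+\Delta).
\]
Hence \eqref{eq:square} becomes $\Delta\big(\Delta-(2c+1)V\big)\le cV\Gamma$, which implies $\Delta\le(cV\Gamma)^{1/2}+(2c+1)V$. Inserting this into \eqref{eq:close} proves \eqref{eq:main}.

Finally, if $\sup_tv^{(t)}\le D$, then $V\le D$ and $\Gamma\le S/4\le TD/4$. Dividing \eqref{eq:main} by $T$ yields
\[
\frac{L_M}{T}\le\frac{2L_*}{T}+2D\sqrt{\frac{\ln K}{T}}+\frac{2D(4\ln K+2)}{T}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
In place of Lemma~\ref{lemma:gap}, the proof of \citet{derooij2014} uses three estimates in succession, which we state for losses in $[0,1]$. The first is Bernstein's bound $\delta\le\sigma^2(e^\eta-\eta-1)/\eta$, where $\sigma^2$ is the variance of the losses under $w$. This bound explodes for large $\eta$, so it is next converted into $\delta/\eta\le\sigma^2/2+\delta/3$, by a Taylor expansion showing that
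\[
\frac{e^x-x^2/2-x-1}{xe^x-x^2-x}\le\frac13\qquad(x>0).
\]
The third is $\sigma^2\le h(1-h)$, which removes the variance again. None of these is needed here. The proof in \citet{coma} also calls on a second regret bound, Corollary~9 of \citet{derooij2014}, for the asymptotic claim, which we read off from \eqref{eq:main} instead.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The guarantees of COMA follow from Markov's inequality, two telescoping sums and one elementary inequality for the mixability gap. The sets enter only through Lemma~\ref{lemma:vote}, so the same argument shows that AdaHedge has regret
\[
H^{(T)}-L_*^{(T)}\le2\left(V^{(T)}\,\Gamma^{(T)}\ln K\right)^{1/2}+V^{(T)}(4\ln K+2)
\]
on arbitrary real loss vectors.

One limitation is that, having avoided variances, we do not recover the separate regret bound of \citet{derooij2014} in terms of the cumulative variance. That bound is not part of the COMA theorem, but it is more informative when the weights concentrate quickly.

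\appendix
\section{The index of the learning rate}
\label{sec:index}
This appendix justifies Remark~\ref{rem:index}. Taken literally, the formulas of \citet{coma} define $\eta^{(t)}$, $m^{(t)}$ and $\delta^{(t)}$ as we do and start from uniform weights, but set $w_k^{(t)}\propto\exp\{-\eta^{(t-1)}L_k^{(t-1)}\}$ for $t\ge2$. We show that this lagged rule can violate \eqref{eq:main}, even with the original constant.

Let $T\ge3$ and $\varepsilon_t:=20^{\,t-T-1}$, and arrange $K=2T$ experts in pairs labelled $2,\dots,T+1$. In round $1$, pair $2$ has loss $0$ and all other experts have loss $\varepsilon_1$. In round $t\ge2$, the members of pair $t$ have losses $3$ and $3+2\varepsilon_t$, pair $t+1$ has loss $0$, and all other experts have loss $1$. Take $\setc_k^{(t)}=[0,\ell_k^{(t)}]$ and $Y^{(t)}=0$, so that Assumption~\ref{ass:1} holds. At the start of round $t\ge2$, the members of pair $t$ are tied and are the only leaders, and for $t\ge3$ they lead by at least $1$. Let $r_t$ be the total weight outside this pair.

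We claim that $|\Delta^{(t)}-\varepsilon_t|\le\varepsilon_t/2$ for all $t\le T$. This holds for $t=1$, since $\Delta^{(1)}=(1-2/K)\varepsilon_1$. Suppose that it holds before round $t\ge2$. Then
\begin{equation}\label{eq:outside}
w_k^{(t)}\le e^{-3\eta^{(t)}}\ \text{ for $k$ outside pair $t$},\qquad\text{and}\qquad r_t\le\Delta^{(t-1)}.
\end{equation}
Indeed, for $t=2$ these weights vanish because $\eta^{(1)}=\infty$. For $t\ge3$, each of them is at most $e^{-\eta^{(t-1)}}$, and $\eta^{(t-1)}/\eta^{(t)}=\Delta^{(t-1)}/\Delta^{(t-2)}\ge20/3$. Moreover, with $x:=1/\Delta^{(t-2)}\ge1$, we have $r_t\le K^{1-x}\le e^{1-x}\le1/x\le\Delta^{(t-1)}$.

By \eqref{eq:outside}, each of the $K$ terms of the sum in \eqref{eq:mix} is at most $e^{-3\eta^{(t)}}$, while the leader with loss $3$ contributes at least $e^{-3\eta^{(t)}}/K$. Hence $|m^{(t)}-3|\le(\ln K)/\eta^{(t)}=\Delta^{(t-1)}$. Also $|h^{(t)}-3-\varepsilon_t|\le4r_t\le4\Delta^{(t-1)}$. It follows that
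\[
|\Delta^{(t)}-\varepsilon_t|\le6\Delta^{(t-1)}\le9\varepsilon_{t-1}<\varepsilon_t/2,
\]
which proves the claim.

In particular $r_t<1/4$, so $\setc_M^{(t)}\supseteq[0,3]$ whenever $t\ge2$ and $U^{(t)}\le1/2$. For any realization with $U^{(t)}\le1/2$ in all rounds, and also for the unrandomized vote, we get $L_M^{(T)}\ge3(T-1)$. On the other hand, $\Gamma^{(T)}\le L_*^{(T)}\le T$ and $V^{(T)}\le4$. The right side of \eqref{eq:main} is therefore at most $2T+O(\sqrt{T\ln T})$ with either constant, and the bound fails for large $T$.

\end{document}
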